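# Exact Learning of Trees with Many Random Cross Edges Using Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path query asks whether one vertex of a hidden directed graph can reach another. Afshar and Goodrich showed that a bounded-degree tree with one cross edge and height $h$ can be learned with $O(n\log n+nh)$ path queries. We determine how far near-linear learning extends when there are many cross edges and the network is random. Each new vertex chooses a bounded random number of parents, with mean $m>1$, uniformly among the earlier vertices, and the goal is to learn the transitive reduction. For a fixed distribution of the number of parents whose support contains two consecutive integers, the query complexity is $\Theta(n^{2-1/m})$, multiplied by $\log n$ if a single parent is possible. If each vertex has a second parent with probability $p(n)\le 1/2$ and never a third, then $\tilde O(n)$ queries suffice exactly when $p(n)=O(\log\log n/\log n)$. If the learner is told the in-degrees, then for every fixed distribution the complexity is $\tilde\Theta(n^{2-(1+\lambda)/m})$, where $\lambda$ is the probability of having more than one parent.

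## 1 Introduction

In exact learning with path queries, we know the $n$ vertices of a directed acyclic graph (DAG) and want to find its edges. The query $\mathsf{path}(u,v)$ returns 1 if $u$ can reach $v$, and 0 otherwise. Transitive and parallel edges do not affect the answers, so *learning* a DAG here means finding its transitive reduction. We measure efficiency by the number of queries, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

Afshar and Goodrich [1] motivate this problem by digital phylogeny, where a file is made by editing one earlier file or by merging several. They show that a bounded-degree *almost-tree* of height $h$, that is, a rooted tree with one cross edge, can be learned with $O(n\log n+nh)$ queries. An almost-tree records a single merge. One would like a similar bound for networks with many merges.

The known hard instances hide an edge in a carefully designed graph [9, 12]. They leave open whether typical networks of small height and degree can be learned with near-linear cost. We study this question in the simplest growth model, in which each new object is derived from uniformly random earlier objects.

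**Related Work.** Wang and Honorio [12] gave a near-linear randomized algorithm for bounded-degree trees, and Afshar *et al.* [2] improved it to $O(n\log n)$ queries. The dependence on the degree is studied in [4, 11]. Janardhanan and Reyzin [9] introduced the problem for almost-trees, gave an $\Omega(nh)$ lower bound, and asked what happens with several extra edges. A partial order of width $w$ can be sorted with $O(wn+n\log n)$ queries [6], but our networks have linear width. We know of no earlier lower bound for these random networks beyond counting, which gives at most order $n\log n$.

With exactly $k$ parents per vertex, our model is the classical uniform random recursive DAG (see, e.g., [5, 7]). Janson [10] showed that its last vertex has order $n^{1-1/k}$ ancestors, in our orientation of the edges. We use his method of exposing the graph backwards in time. We combine it with a generating-function argument of the kind used for branching processes [3], which controls vertices with unusually few ancestors. Our lower bounds build on the classical idea of a critical pair, a relation that can be added while changing only one answer (see [8, 9]).

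**Our Contributions.** Let $\xi$ be the number of parents of a vertex. We assume that $\xi$ is bounded by a constant and has mean $m>1$, and we write $\lambda=\Pr[\xi\ge2]$.

In Section 3, the in-degrees are hidden. If the distribution of $\xi$ is fixed and its support contains two consecutive integers, we show that the complexity is $\Theta(n^{2-1/m}\log n)$ when $\lambda<1$ and $\Theta(n^{2-1/m})$ when $\lambda=1$ (Theorem 1). These networks have height and maximum degree $O(\log n)$. Hence no bound of the form $n\cdot\mathrm{poly}(\text{height},\text{degree},\log n)$ holds for them, even on average. We also locate the point where near-linear learning fails. For $\xi\in\{1,2\}$ with $\Pr[\xi=2]\le1/2$, it is possible exactly when the expected number of cross edges is $O(n\log\log n/\log n)$ (Theorem 2).

In Section 4, the in-degrees are given. For every fixed distribution, the complexity is then $\tilde\Theta(n^{2-(1+\lambda)/m})$ (Theorem 3). This is near-linear exactly when no vertex can have three or more parents. Some examples follow.

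| Number of parents | In-degrees hidden | In-degrees given |
|---|---|---|
| 2 with fixed probability $p\in(0,1)$, otherwise 1 | $\Theta(n^{1+p/(1+p)}\log n)$ | $\tilde\Theta(n)$ |
| always 2 | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |
| uniform on $\{1,2,3\}$ | $\Theta(n^{3/2}\log n)$ | $\tilde\Theta(n^{7/6})$ |
| always $k\ge3$ | $\tilde\Theta(n^{2-2/k})$ | $\tilde\Theta(n^{2-2/k})$ |

Our lower bounds hold for randomized algorithms that know the order in which the vertices arrived, and they show that the success probability tends to zero. Our algorithms do not need this order and never err. Their cost is measured in expectation.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Let $A(v)$ be the set of proper ancestors of $v$, let $A[v]=A(v)\cup\{v\}$, and let $D[v]$ consist of $v$ and its descendants. A DAG is *rooted* if one vertex reaches all others. We denote its height by $h$ and its maximum out-degree by $d$.

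**Definition 1 (random network).** Fix an integer $\Delta\ge2$, and let $\xi$ take values in $[\Delta]$ with mean $m>1$. The network $G(n,\xi)$ has vertex set $[n]$ and root 1. Independently, each $v\ge2$ draws a copy $\xi_v$ of $\xi$ and then draws parents $\pi_1(v),\dots,\pi_{\xi_v}(v)$ uniformly from $[v-1]$, with replacement. These are the *choices* of $v$. The $i$th edge entering $v$ has *tail* $\pi_i(v)$, and the in-degree of $v$ is $\xi_v$.

The first edges form a random recursive tree, and the others are its *cross edges*. Our algorithms see the vertices under arbitrary names. Put
$$\kappa=m-1,\qquad q=\Pr[\xi=1]=1-\lambda,\qquad \nu=n^{1-1/m},\qquad N=\lfloor n/2\rfloor .$$
Then $\lambda\le\kappa\le\Delta\lambda$, $(n/\nu)^\kappa=\nu$, and $\nu\le n^{1-1/\Delta}$.

We call $\xi$ *fixed* if its distribution does not depend on $n$. Positive constants $c,C$ and implicit constants depend only on $\Delta$, except that for fixed $\xi$ they may depend on its distribution. We assume throughout that $n$ is large.

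**Lemma 1.** *With probability $1-O(n^{-9})$, both $d$ and $h$ are $O(\log n)$.*

*Proof.* Each out-degree is dominated by a sum of independent indicators with mean at most $\Delta(1+\ln n)$, so a Chernoff bound applies. The expected number of paths with $k$ edges is at most $n(\Delta(1+\ln n))^k/k!$, which is below $n^{-9}$ for $k=\lceil C\log n\rceil$. ∎

**Definition 2 (open edges and traces).** An edge $(u,v)$ is *open at $t$* if $u\le t<v$. The information $\mathcal F_t$ consists of $\xi_v$ for all $v>t$, the set of edges open at $t$ without their tails, and the tails of the other edges entering vertices $v>t$.

Let $\mathcal E$ be a set of edges open at $T$, determined by $\mathcal F_T$. Let $K(\mathcal E)$ be the union of $A[u]$ over the tails $u$ of these edges. The *trace* of $\mathcal E$ consists of $\mathcal E$ and all edges entering vertices of $K(\mathcal E)$. For $t\le T$, let $Z_{\mathcal E}(t)$ be the number of edges of the trace that are open at $t$.

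Given $\mathcal F_t$, the tails of the open edges are independent and uniform in $[t]$, and they are independent of the subgraph on $[t]$. The number $Z(t)=Z_{\mathcal E}(t)$ is determined by $\mathcal F_t$. As in [10], for $2\le t\le T$,
$$Z(t-1)=Z(t)-J+\xi_t\mathbf 1[J\ge1],\qquad J\sim\mathrm{Bin}(Z(t),1/t),\tag{1}$$
where $J$ counts the edges of the trace with tail $t$.

The next two lemmas bound the growth of a trace from above and below. They are proved in Appendix A.

**Lemma 2.** *Suppose $|\mathcal E|\le\Delta$.*

(a) *With probability at least $1-2e^{-B/(4\Delta)}$, we have $Z_{\mathcal E}(t)\le B(n/t)^\kappa$ for all $t\le T$.*

(b) $\mathbb E|K(\mathcal E)|=O(\nu\min\{1/\kappa,\log n\})$.

(c) *For fixed $\xi$, we have $|K(\mathcal E)|=O(\nu\log n)$ with probability $1-O(n^{-10})$.*

**Lemma 3.** *Let $\mathcal B,\mathcal R$ be disjoint sets of edges open at $T$, determined by $\mathcal F_T$. Color the trace of $\mathcal R$ red and the rest of the trace of $\mathcal B$ blue. Let $z(t)$ count the blue edges open at $t$. Let $B\ge1$, and let $L$ be an integer with $\max\{B\nu,2\Delta+12\}\le L\le T$. Let $\mathcal C$ be the event that $Z_{\mathcal B\cup\mathcal R}(t)\le B(n/t)^\kappa$ for all $L\le t\le T$.*

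*For every $s\in(0,1]$ there is a number $S$ such that*
$$\mathbb E\big[(1+s)^{-z(L)}\mathbf 1_{\mathcal C}\mid\mathcal F_T\big]\le(1+S)^{-|\mathcal B|},$$
*and*

(a) $S\ge c\,s(T/L)^\lambda$;

(b) $S\ge c\,\big(s(T/L)^\kappa\big)^{1/\Delta}$ *whenever* $s(T/L)^\kappa\ge1$.

We also use the following *exposure property*. The ancestor set of given vertices can be found by looking only at the choices of its own members. Conditioned on this set and on those choices, all other vertices still make independent choices with the original distribution.

## 3 Learning with Hidden In-Degrees

We first give a simple deterministic algorithm, and then prove that it is optimal.

**Learning a Topological Order.** We adapt the $\textsf{learn-short-tree}$ method of [1]. The procedure $\textsf{order}(U)$ starts with an empty list and repeats the following while $U\ne\emptyset$.

1. Find $x\in U$ with no proper ancestor in $U$. To do so, scan $U$ once, replacing the current candidate whenever the scanned vertex reaches it.
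2. Find $U'=D[x]\cap U$ and remove it from $U$.
3. Put $x$, followed by $\textsf{order}(U'\setminus\{x\})$, at the front of the list.

**Lemma 4.** *On a rooted DAG with vertex set $V$, $\textsf{order}(V)$ returns a topological order using $O(ndh)$ queries.*

*Proof.* No vertex of $U'$ reaches a vertex left in $U$, so the order is topological.

Every set that arises is convex, meaning that it contains all paths between its members. Consider a vertex $x'$ chosen in Step 1 of the call on $U'\setminus\{x\}$, and let $(y,x')$ be the last edge of a path from $x$ to $x'$. By convexity, $y\in U'$. The vertex $y$ is no longer present when $x'$ is chosen. It was not removed earlier in this call, because $x'$ would have been removed with it. Hence $y=x$.

Each recursive call therefore has at most $d$ iterations, the initial call has one, and the recursion has depth $O(h)$. Calls at the same depth work on disjoint sets, which gives the bound. ∎

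The edges $(x,x')$ in this proof form an arborescence. So an arborescence of $G(n,\xi)$ costs only $O(n\log^2n)$ expected queries, and the difficulty lies in the remaining edges.

**Learning the Ancestor Sets.** The method $\textsf{learn-top-down}$ computes a topological order and processes the vertices in that order. To find $A(v)$, it goes through the preceding vertices $u$ in order. It queries $\mathsf{path}(u,v)$ only if every vertex of $A(u)$ has been found to reach $v$. This is correct on every rooted DAG, and the ancestor sets determine the transitive reduction.

**Lemma 5.** *On $G(n,\xi)$, the expected number of queries of $\textsf{learn-top-down}$ is*
$$O\big(n\log^2n+n\nu\,(1+q\log n)\min\{1/\kappa,\log n\}\big).$$

*Proof.* Lemmas 1 and 4 account for the first term. A vertex queried for $v$ either lies in $A(v)$ or has all its parents there. Condition on $A[v]$ and its choices, and let $k=|A(v)|$. By the exposure property, a vertex $t\notin A[v]$ has all its parents in $A(v)$ with probability at most
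$$\frac{qk}{t-1}+\min\Big\{1,\frac{k}{t-1}\Big\}^2 .$$
The sum over $t$ is $O(k(1+q\log n))$. Now apply Lemma 2(b). ∎

**Lower Bound.** We show that a typical vertex has many places where one more parent could hide. In Lemmas 6 and 8, fix $a\in[\Delta-1]$, and let $K$ be the union of $A[u]$ over $a$ independent uniform vertices $u\in[N]$. Regarding these vertices as the tails of $a$ auxiliary edges open at $N$, we may apply Lemmas 2 and 3.

**Definition 3 (cell).** A *cell* of $K$ is a nonempty set $U\subseteq[N]\setminus K$ such that $A[u]\subseteq K\cup U$ for every $u\in U$.

Suppose the known parents of a childless vertex $v$ account for the ancestors $K$. If $v$ has a further parent in a cell, then only a query from that cell to $v$ can detect it.

**Lemma 6.** *Suppose that $\xi$ is fixed, or that $q\ge1/2$ and $\nu$ exceeds every fixed power of $\log n$. Let $B\to\infty$ with $B\le\log n$. For a constant $b=b(\Delta)$, the following hold with probability $1-o(1)$.*

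(a) *If $q>0$, then $K$ has at least $\nu B^{-b}\log n$ disjoint cells.*

(b) *If $\xi$ is fixed, then $K$ has at least $\nu B^{-b}$ disjoint cells, each of size at least $n^{q/m}B^{-b}$.*

*Proof.* Let $L=\lceil B\nu\rceil$ and $k=\lfloor(N/L)^\kappa/B\rfloor$. Then $\nu B^{-\Delta-1}\le k\le L/B^2$.

Apply Lemma 3(b) with the auxiliary edges as $\mathcal B$, and with $\mathcal R=\emptyset$, $T=N$ and $s=1/k$. Since $s(N/L)^\kappa\ge B$, Markov's inequality and Lemma 2(a) give
$$\Pr[z(L)\le k]\le 2e^{-B/(4\Delta)}+\frac{e}{1+cB^{1/\Delta}}=o(1).$$
Among $k$ edges open at $L$, the expected number of pairs with equal tails is at most $k^2/L=o(k)$. Thus $|K\cap[L]|\ge k/2$ with probability $1-o(1)$.

By Lemma 2(b), with probability $1-o(1)$ we also have $|K|\le L\log n$, and $|K|\le L/2$ if $\xi$ is fixed. Condition on such a set $K$ and on its choices. By the exposure property, the choices of the other vertices are unaffected.

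(a) Independently, each $t\in(L,N]\setminus K$ has a single parent, lying in $K\cap[L]$, with probability at least $qk/(2t)$. In that case $\{t\}$ is a cell. The sum of these probabilities is at least
$$\frac{qk}{2}\ln\frac{N}{L+|K|+1}=\Omega(k\log n),$$
and a Chernoff bound proves the claim.

(b) At least $L/2$ vertices of $(L,2L]$ lie outside $K$. Independently, each has all its parents in $K\cap[L]$ with probability at least $(k/(4L))^\Delta\ge B^{-O(1)}$. So with probability $1-o(1)$ we obtain $f=\lceil\nu B^{-b'}\rceil$ singleton cells, for a constant $b'$.

We now grow these cells. Go through $t\in(2L,N]\setminus K$ in increasing order. If $\xi_t=1$ and the parent of $t$ lies in one of the cells, add $t$ to that cell. The sets remain disjoint cells. Put
$$P=\prod_{t\in(2L,N]\setminus K}\Big(1+\frac q{t-1}\Big)=\Omega\big((N/L)^q\big)=\Omega(n^{q/m}/B),$$
where we used $|K|\le L/2$.

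The total size $X$ of any $j$ given cells increases by one at step $t$ with probability $qX/(t-1)$. This step multiplies $\mathbb EX$ by $1+q/(t-1)$ and multiplies $\mathbb E[X(X+1)]$ by $1+2q/(t-1)$. At the end, therefore,
$$\mathbb EX=jP,\qquad \mathbb EX^2\le j(j+1)P^2.$$

Let $X_1,\dots,X_f$ be the final sizes. By Chebyshev's inequality with $j=f$ and Markov's inequality with $j=1$, with probability at least $1-4/f-2/B$ we have
$$\sum_iX_i\ge fP/2,\qquad\sum_iX_i^2\le BfP^2.$$
The cells of size at least $P/4$ then contain at least $fP/4$ vertices in total. By the Cauchy–Schwarz inequality, there are at least $f/(16B)$ such cells. ∎

We next bound the cost of solving many independent search problems.

**Lemma 7.** *Let $F\ge4$, and let $\sigma_1,\dots,\sigma_M\in\{0,\dots,F\}$ be independent, with $\Pr[\sigma_v=1]=\dots=\Pr[\sigma_v=F]\ge\eta$ for each $v$. A test asks whether $\sigma_v=i$, for some $v$ and some $i\ge1$. An algorithm making at most $MF/16$ tests identifies all the variables with probability at most $e^{-M/24}+e^{-MF\eta/4}$.*

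*Proof.* We may assume that the algorithm is deterministic and makes no test whose answer it already knows. Given the answers so far, the variables are independent, each conditioned on its own tests.

Call a test *early* if fewer than $F/2$ tests of the same variable preceded it. An early test is positive with conditional probability at most $2/F$. By a Chernoff bound, at most $M/4$ early tests are positive, except with probability $e^{-M/24}$. Also, at most $M/8$ variables receive $F/2$ or more tests. So outside the exceptional event, at least $M/2$ variables receive fewer than $F/2$ tests, all negative.

For such a variable, the value 0 has conditional probability at most $1-F\eta/2$. Every other value has conditional probability at most $2/F\le1/2\le1-F\eta/2$. The output is thus correct with conditional probability at most $(1-F\eta/2)^{M/2}$. ∎

The next lemma finds these search problems inside the random network. Its second part is used in Section 4.

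**Lemma 8.** *Let $F\to\infty$ and $\ell\ge1$ be integers. Suppose that with probability $1-o(1)$, the set $K$ has $F$ disjoint cells of size at least $\ell$. In each of the following cases, an algorithm learns $G(n,\xi)$ with probability $o(1)$, even if it knows the arrival order.*

(i) *$\Pr[\xi=a]=\Omega(1)$ and $F\Pr[\xi=a+1]\to\infty$. The algorithm is not given the in-degrees and makes $o(nF)$ queries.*

(ii) *$\Pr[\xi=a+1]=\Omega(1)$. The algorithm is given the in-degrees and makes $o(F^2\ell)$ queries.*

*Proof.* In case (i), set $I=\{a,a+1\}$ and $\ell=1$. In case (ii), set $I=\{a+1\}$.

Call $v>N$ *pendant* if $\xi_v\in I$, all its parents lie in $[N]$, and it has no children. Each $v>N$ is pendant with probability at least
$$\Pr[\xi\in I]\,2^{-\Delta}(1-1/N)^{\Delta n}=\Omega(1).$$
Changing the choices of one vertex changes the number of pendant vertices by at most $2\Delta+1$. By the bounded differences inequality, the set $\Lambda$ of pendant vertices has size $\Omega(n)$ with probability $1-o(1)$. Note that $\Lambda$ is independent of the subgraph on $[N]$.

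Reveal $\Lambda$ and the choices of all vertices outside it. The only constraint on each $v\in\Lambda$ is that $\xi_v\in I$ and its parents lie in $[N]$. So these vertices still make independent choices, with parents uniform in $[N]$. For $j\in I$, the probability that $\xi_v=j$ is proportional to $\Pr[\xi=j](N/(v-1))^j$, and hence is at least $2^{-\Delta}\Pr[\xi=j]$.

Next reveal the first $a$ parents of each $v\in\Lambda$, and let $K_v=\bigcup_{j\le a}A[\pi_j(v)]$. Call $v$ *good* if $K_v$ has $F$ disjoint cells of size at least $\ell$. By the hypothesis and Markov's inequality, at least half of $\Lambda$ is good with probability $1-o(1)$. For each good $v$, fix $F$ such cells and mark $\ell$ vertices in each.

Call a good vertex *undecided* if $\xi_v=a$, or if $\xi_v=a+1$ and its last parent is marked. These events are independent. They have probability $\Omega(1)$ in case (i) and $F\ell/N$ in case (ii). So with probability $1-o(1)$ there are at least $M$ undecided vertices, where $M=\lceil cn\rceil$ in case (i) and $M=\lceil cF\ell\rceil$ in case (ii).

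Select the first $M$ undecided vertices, and reveal the choices of all other vertices. For a selected $v$, let $\sigma_v=0$ if $\xi_v=a$. Otherwise, let $\sigma_v$ be the index of the cell containing its last parent. In case (ii), also reveal the rank of that parent among the marked vertices of its cell. This rank is independent of $\sigma_v$.

Given everything revealed, the variables $\sigma_v$ determine the network and satisfy the hypothesis of Lemma 7. We may take $\eta=2^{-\Delta}\Pr[\xi=a+1]/N$ in case (i) and $\eta=1/F$ in case (ii). In both cases $M\to\infty$ and $MF\eta\to\infty$. In case (ii), all in-degrees have been revealed.

Selected vertices have no children. So the only queries with unknown answers have the form $\mathsf{path}(u,v)$, where $v$ is selected and $u$ lies in one of its cells, say the $i$th. One test of whether $\sigma_v=i$ answers such a query. If the test is negative, the answer is 0. If it is positive, all parents of $v$ are known.

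Finally, learning the network identifies each $\sigma_v$, because it tells us which cell, if any, meets $A(v)$. The algorithm makes $o(MF)$ queries, so Lemma 7 completes the proof. ∎

**Theorem 1.** *Let $\xi$ be fixed, with two consecutive integers in its support, and let the in-degrees be hidden. Put $Q^*(n)=n^{2-1/m}\log n$ if $\Pr[\xi=1]>0$, and $Q^*(n)=n^{2-1/m}$ otherwise.*

*A deterministic algorithm learns $G(n,\xi)$ with $O(Q^*(n))$ expected queries. Every randomized algorithm making $o(Q^*(n))$ queries succeeds with probability $o(1)$, even if it knows the arrival order.*

*Proof.* The upper bound is Lemma 5. For the lower bound, choose $a$ with $a$ and $a+1$ in the support. Let $B\to\infty$ so slowly that the algorithm makes $o(Q^*(n)B^{-b})$ queries. Lemma 6 supplies $F=\lfloor Q^*(n)B^{-b}/n\rfloor$ disjoint cells, by part (a) if $q>0$ and by part (b) otherwise. Apply Lemma 8(i). ∎

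**The Number of Cross Edges.** We now let the rate of merges depend on $n$. In the next theorem, the expected number of cross edges is $p(n-1)$.

**Theorem 2.** *Let $\xi\in\{1,2\}$ with $\Pr[\xi=2]=p\in(0,1/2]$, where $p$ may depend on $n$, and let the in-degrees be hidden. Then $G(n,\xi)$ can be learned with probability at least $1/2$ using $\tilde O(n)$ queries if and only if $p=O(\log\log n/\log n)$.*

*Proof.* Here $\nu=n^{p/(1+p)}$. If $p=O(\log\log n/\log n)$, then $\nu=\tilde O(1)$, and Lemma 5 and Markov's inequality give the algorithm.

Otherwise, along a subsequence, $p\ge1/\log n$ and $\nu$ exceeds every fixed power of $\log n$. Apply Lemma 6(a) with $a=1$ and $B=\log n$. It gives $F$ cells, where $F$ also exceeds every fixed power of $\log n$. Thus $pF\to\infty$, and Lemma 8(i) rules out $\tilde O(n)$ queries. ∎

## 4 Learning with Known In-Degrees

In this section $\xi$ is fixed and the learner is given every $\xi_v$. Put
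$$\beta=2-\frac{1+\lambda}{m}.$$
Since $m\ge1+\lambda$, we have $\beta\ge1$, with equality exactly when $\xi\le2$ always.

**Learning the Parents.** The learner can now stop working on $v$ once it has found $\xi_v$ parents. To find them quickly, our $\textsf{learn-with-degrees}$ method samples from a small set $H$ of likely ancestors. It stores all answers, so it never makes more than $n^2$ queries.

1. Compute a topological order by Lemma 4.
2. Put each vertex in a set $W$ independently with probability $g/n$, where $g=\log^3n$. Find $H=\bigcup_{w\in W}A[w]$ with $n|W|$ queries.
3. For each non-root vertex $v$ in topological order, set $K=\emptyset$ and perform at most $\xi_v$ iterations of the following steps. Only vertices preceding $v$ are considered.
   - (a) Query the vertices of $H\setminus K$ in a fresh random order until an ancestor $u$ of $v$ is found.
   - (b) If none is found, query the vertices $u\notin K$ with $A(u)\subseteq K$ until an ancestor of $v$ is found. If this also fails, end the iterations.
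   - (c) While $u$ has a child in the known transitive reduction that reaches $v$, replace $u$ by that child. Then add $A[u]$ to $K$.

   After the iterations, record $A(v)=K$.

The set $K$ is always closed under taking ancestors, so Step (c) ends at a parent of $v$ outside the current $K$. After $\xi_v$ successful iterations, all parents have been found. If $K\ne A(v)$, then the first vertex of $A(v)\setminus K$ in topological order is a candidate in Step (b), so the iterations cannot end too early. The algorithm is therefore always correct.

To bound its cost, define for $i\le\xi_v$
$$K_{v,i}=\bigcup_{j\ne i}A[\pi_j(v)],\qquad Y_{v,i}=\big|(H\cap A[\pi_i(v)])\setminus K_{v,i}\big|.$$
Thus $Y_{v,i}$ counts the vertices of $H$ that reach $v$ only through its $i$th edge.

**Lemma 9.** *Let $L=\lceil\nu\log^5n\rceil$. For all $v>L$ and $i\le\Delta$,*
$$\mathbb E\Big[\frac{\mathbf 1[i\le\xi_v]}{1+Y_{v,i}}\Big]=\tilde O\big((\nu/v)^\lambda\big).$$

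*Proof.* Take $B=C\log n$ so that Lemma 2(a) fails with probability at most $n^{-10}$. Put $\mu=(n/L)^\kappa$. Then $\mu\le\nu$ and $L/\mu=\tilde O(1)$. The set $W$ is independent of the network, so we may include it in every $\mathcal F_t$. Events of probability $O(n^{-9})$ can be ignored, since the claimed bound is at least $1/n$.

We first show that many edges open at $L$ have their tails in $H$. Let $\mathcal E$ be the set of edges open at $N$ that enter a vertex of $W$. Each vertex above $N$ contributes such an edge independently with probability at least $g/(2n)$. By Chernoff bounds and Lemma 2(a), with probability $1-O(n^{-9})$,
$$|\mathcal E|\ge g/10,\qquad |W|\le2g,\qquad Z_{\mathcal E}(t)\le2gB(n/t)^\kappa\quad\text{for all }t\le N.$$
Apply Lemma 3(b) with $\mathcal B=\mathcal E$, $\mathcal R=\emptyset$, $T=N$, $s=(L/N)^\kappa$, and $2gB$ in place of $B$. Since $s\mu=O(1)$,
$$\Pr[Z_{\mathcal E}(L)<2B\mu]\le O(n^{-9})+(1+s)^{2B\mu}(1+c)^{-g/10}=O(n^{-9}).$$

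Now suppose $i\le\xi_v$. Let $\mathcal B$ consist of the $i$th edge entering $v$, let $\mathcal R$ consist of the other edges entering $v$, and let $T=v-1$. Define the colors, $z=z(L)$ and $\mathcal C$ as in Lemma 3. The event $\mathcal C$ fails with probability at most $n^{-10}$.

Condition on an outcome of $\mathcal F_L$ in which $\mathcal C$ holds and $Z_{\mathcal E}(L)\ge2B\mu$. At most $B\mu$ edges open at $L$ are red or blue. So at least $B\mu$ open edges of the trace of $\mathcal E$ are uncolored. Call them green. Their tails lie in $H$. We reveal the remaining randomness in three stages.

- Reveal the subgraph on $[L]$ and the red tails. This determines $K_{v,i}$. By Lemma 2(c), we may assume that $|K_{v,i}|\le L/4$.
- Reveal the green tails one at a time, and let $U$ be the set of those outside $K_{v,i}$. While $|U|<\mu\le L/4$, each tail enlarges $U$ with probability at least $1/2$. So $|U|\ge\mu$, except with probability $e^{-\Omega(B\mu)}$.
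- Reveal the tails of $z'=\min\{z,\lfloor\mu/2\rfloor\}$ blue open edges. Each hits a new vertex of $U$ with conditional probability at least $\mu/(2L)$, and each such vertex is counted by $Y_{v,i}$.

Thus $Y_{v,i}$ dominates $\mathrm{Bin}(z',\mu/(2L))$. We have $\mathbb E[1/(1+\mathrm{Bin}(k,\alpha))]\le1/((k+1)\alpha)$, and $1+z\le3B(1+z')$ because $z\le B\mu$. So the conditional expectation of $1/(1+Y_{v,i})$ is $\tilde O(1)/(1+z)$.

Finally,
$$\frac1{1+z}=\int_0^1(1-s)^z\,ds\le\int_0^1(1+s)^{-z}\,ds.$$
With $R=((v-1)/L)^\lambda$, Lemma 3(a) gives
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal C}}{1+z}\Bigm|\mathcal F_{v-1}\Big]\le\int_0^1\frac{ds}{1+csR}=\frac{\ln(1+cR)}{cR}=\tilde O\big((\nu/v)^\lambda\big).\qquad∎$$

**Theorem 3.** *Let $\xi$ be fixed with mean $m>1$, and let the in-degrees be given. A Las Vegas algorithm learns $G(n,\xi)$ with $\tilde O(n^\beta)$ expected queries, where $\beta=2-(1+\lambda)/m$. Every randomized algorithm making $o(n^\beta)$ queries succeeds with probability $o(1)$, even if it knows the arrival order.*

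*Proof.* With probability $1-O(n^{-9})$, we have $d,h=O(\log n)$, $|W|\le2g$, and $|A[v]|=O(\nu\log n)$ for all $v$. The complementary event contributes $o(1)$ to the expected cost. On this event $|H|=\tilde O(\nu)$, and Steps 1, 2 and 3(c) cost $\tilde O(n)$ in total.

At the start of an iteration for $v$, fewer than $\xi_v$ parents have been found, so $K\subseteq K_{v,i}$ for some $i$. The list in Step 3(a) then contains at least $Y_{v,i}$ ancestors of $v$, and its expected cost is at most $(|H|+1)/(1+Y_{v,i})$. Step 3(b) is reached only if $Y_{v,i}=0$, and it costs at most $1+d|K|=\tilde O(\nu)$. By Lemma 9, the total expected cost is
$$\tilde O\Big(n+\nu L+\nu\sum_{v=L+1}^{n}(\nu/v)^\lambda\Big)=\tilde O\big(n+\nu^{1+\lambda}n^{1-\lambda}\big)=\tilde O(n^\beta).$$

For the lower bound, choose $a\ge1$ with $\Pr[\xi=a+1]>0$. Let $B\to\infty$ so slowly that the algorithm makes $o(n^\beta B^{-3b})$ queries. Lemma 6(b) gives $F=\lfloor\nu B^{-b}\rfloor$ disjoint cells of size at least $\ell=\lceil n^{q/m}B^{-b}\rceil$. Since
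$$2\Big(1-\frac1m\Big)+\frac qm=\beta,$$
we have $F^2\ell=\Omega(n^\beta B^{-3b})$. Apply Lemma 8(ii). ∎

When $\xi$ is constant, the in-degrees of the non-root vertices are known without any extra information.

**Corollary 1.** *For every fixed $k\ge2$, learning the uniform random recursive DAG with $k$ parents per vertex takes $\tilde\Theta(n^{2-2/k})$ path queries.*

We have not determined the logarithmic factors in Theorem 3. We also leave open the case of hidden in-degrees when $\xi$ is not constant and its support contains no two consecutive integers.

## References

1. Afshar, R., Goodrich, M.T.: Exact learning of multitrees and almost-trees using path queries. arXiv:2208.04216 (2022)
2. Afshar, R., Goodrich, M.T., Matias, P., Osegueda, M.C.: Reconstructing biological and digital phylogenetic trees in parallel. In: ESA (2020)
3. Athreya, K.B., Ney, P.E.: Branching Processes. Springer (1972)
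4. Bastide, P., Groenland, C.: Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979 (2023)
5. Burghart, F.: Ancestries in random $d$-DAGs. arXiv:2606.30475 (2026)
6. Daskalakis, C., Karp, R.M., Mossel, E., Riesenfeld, S.J., Verbin, E.: Sorting and selection in posets. SIAM J. Comput. 40(3) (2011)
7. Devroye, L., Janson, S.: Long and short paths in uniform random recursive dags. arXiv:0906.0152 (2009)
8. Faigle, U., Turán, G.: Sorting and recognition problems for ordered sets. SIAM J. Comput. 17(1) (1988)
9. Janardhanan, M.V., Reyzin, L.: On learning a hidden directed graph with path queries. arXiv:2002.11541 (2020)
10. Janson, S.: The number of descendants in a random directed acyclic graph. arXiv:2302.12467 (2023)
11. Roychoudhury, J., Yadav, J.: An optimal algorithm for sorting in trees. In: FSTTCS (2023)
12. Wang, Z., Honorio, J.: Reconstructing a bounded-degree directed tree using path queries. In: Allerton (2019)

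## Appendix A: Proofs for the Growth of a Trace

**Proof of Lemma 2.** Write $Z=Z_{\mathcal E}$.

(a) Define
$$r_t=\prod_{i=t+1}^n(1+\kappa/i)^{-1},\qquad\theta_t=\frac{r_t(1+r_t)}{4\Delta}.$$
Then $(t/n)^\kappa\le r_t\le1$ and $\Delta\theta_t\le r_t/2$. Since $r_t=r_{t-1}(1+\kappa/t)$,
$$\frac{\theta_t}{\theta_{t-1}}\ge1+\frac\kappa t\Big(1+\frac{r_{t-1}}2\Big)\ge1+\frac\kappa t(1+\Delta\theta_{t-1}).$$

Put $\theta=\theta_{t-1}$. The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives $\mathbb Ee^{\theta(\xi-1)}-1\le\kappa\theta(1+\Delta\theta)$. By (1), we have $Z(t-1)\le Z(t)+(\xi_t-1)\mathbf 1[J\ge1]$, and $\Pr[J\ge1\mid\mathcal F_t]\le Z(t)/t$. Hence
$$\mathbb E[e^{\theta Z(t-1)}\mid\mathcal F_t]\le e^{\theta Z(t)}\Big(1+\frac{Z(t)}t\kappa\theta(1+\Delta\theta)\Big)\le e^{\theta_tZ(t)}.$$

So $e^{\theta_tZ(t)}$ is a nonnegative supermartingale as $t$ decreases, and it starts below 2. If $Z(t)>B(n/t)^\kappa$, it exceeds $e^{B/(4\Delta)}$. The maximal inequality proves (a).

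(b) By (1), $\mathbb EZ(t-1)\le(1+\kappa/t)\mathbb EZ(t)$, so $\mathbb EZ(t)\le\Delta(n/t)^\kappa$. Also $\Pr[t\in K(\mathcal E)\mid\mathcal F_t]\le Z(t)/t$. There are at most $\nu$ vertices $t\le\nu$, and
$$\sum_{\nu<t\le n}\frac{(n/t)^\kappa}t=\nu\sum_{\nu<t\le n}\frac{(\nu/t)^\kappa}t=O(\nu\min\{1/\kappa,\log n\}).$$

(c) Take $B=C\log n$. Count the vertices $t>\nu$ with $t\in K(\mathcal E)$ and $Z(t)\le B(n/t)^\kappa$. Given $\mathcal F_t$, the vertex $t$ is counted with probability at most $B(n/t)^\kappa/t$. The count is therefore dominated by a sum of independent indicators with mean $O(B\nu)$. A Chernoff bound and part (a) finish the proof. ∎

**Proof of Lemma 3.** For $0<x<1$, let
$$\varphi(x)=\mathbb E\Big[\frac{1-x^{\xi-1}}{1-x}\Big]=\mathbb E\sum_{j=0}^{\xi-2}x^j.$$
Using $x^j\ge1-j(1-x)$ and $\lambda\le\kappa$, we get
$$\lambda\le\varphi(x)\le\kappa,\qquad\varphi(x)\ge\kappa-\Delta^2\kappa(1-x).\tag{2}$$

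Define deterministic sequences by $s_L=s$, $x_t=1/(1+s_t)$, and, for $t>L$,
$$\rho_t=\varphi(x_{t-1})-\frac{(\Delta+6)L}t,\qquad s_t=s_{t-1}\Big(1+\frac{\rho_t}t\Big).$$
We have $|\rho_t|\le\Delta+6\le t/2$ and $\rho_t\le\kappa$. It follows that
$$0<s_t\le s(t/L)^\kappa.\tag{3}$$
We prove the lemma with $S=s_T$.

*One step.* Fix $L<t\le T$ and write $Z=Z_{\mathcal B\cup\mathcal R}$. Condition on an outcome of $\mathcal F_t$ with $Z(t)\le B(n/t)^\kappa$. Abbreviate
$$x=x_{t-1},\quad y=1-x,\quad\sigma=s_{t-1},\quad z=z(t),\quad\zeta=z/t,\quad\delta=(L/t)^m.$$
Then $y=x\sigma$. Since $n^\kappa=\nu^m$ and $L\ge B\nu$, we have $\zeta\le Z(t)/t\le\delta$. By (3), $\delta\sigma\le1$ and $\delta(1+\sigma)\le2L/t$.

Let $J$ count the blue edges with tail $t$. Let $E_r$ be the event that some red edge has tail $t$. It is independent of $J$ and has probability at most $\delta$. Let $E_1$ be the event that $J=1$ and $E_r$ fails. Then
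$$\Pr[E_1]=\zeta(1-1/t)^{Z(t)-1}\ge\zeta(1-\delta).$$

If $E_r$ holds, then $z(t-1)=z-J$. Otherwise $z(t-1)=z-J+\xi_t\mathbf 1[J\ge1]$. In all cases,
$$x^{z(t-1)-z}\le x^{-\max\{J-1,0\}}+\mathbf 1_{E_r}(x^{-J}-1)-\mathbf 1_{E_1}(1-x^{\xi_t-1}).$$

Since $\zeta\sigma\le1$, we have $\mathbb Ex^{-J}=(1+\sigma/t)^z\le1+\zeta\sigma+\zeta^2\sigma^2$. Also $\Pr[J=0]\le1-\zeta+\zeta^2$. The three terms above therefore satisfy
$$\begin{aligned}
\mathbb Ex^{-\max\{J-1,0\}}&=x\,\mathbb Ex^{-J}+y\Pr[J=0]\le1+\zeta y\,\delta(1+\sigma),\\
\mathbb E[\mathbf 1_{E_r}(x^{-J}-1)]&\le2\delta\zeta\sigma=2\zeta y\,\delta(1+\sigma),\\
\mathbb E[\mathbf 1_{E_1}(1-x^{\xi_t-1})]&\ge\zeta y(1-\delta)\varphi(x).
\end{aligned}$$

We have $(1-\delta)\varphi(x)-3\delta(1+\sigma)\ge\rho_t$. Combining these bounds and using Bernoulli's inequality gives
$$\mathbb E[x^{z(t-1)-z}\mid\mathcal F_t]\le1-\frac{zy\rho_t}t\le\Big(1+\frac{y\rho_t}t\Big)^{-z}=\Big(\frac{x_t}{x_{t-1}}\Big)^z.$$

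Let $\mathcal C_t$ be the event that $Z(j)\le B(n/j)^\kappa$ for all $t\le j\le T$. We have shown that $x_t^{z(t)}\mathbf 1_{\mathcal C_t}$ is a supermartingale as $t$ decreases from $T$ to $L$. Since $z(T)=|\mathcal B|$ and $\mathcal C_L=\mathcal C$, this proves the main inequality of the lemma.

*Growth of $s_t$.* We have $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$, and $\sum_{t>L}L/t^2\le1$. So for $L\le t'\le t''\le T$,
$$\ln\frac{s_{t''}}{s_{t'}}\ge\sum_{t=t'+1}^{t''}\frac{\varphi(x_{t-1})}t-O(1).\tag{4}$$
By (2), this gives $s_{t''}\ge c\,s_{t'}(t''/t')^\lambda$, which proves (a).

For (b), let $t_1=\lfloor Ls^{-1/\kappa}\rfloor$. The hypothesis gives $L\le t_1\le T$. By (2) and (3),
$$\sum_{t=L+1}^{t_1}\frac{\kappa-\varphi(x_{t-1})}t\le\frac{\Delta^2s}{L^\kappa}\sum_{t=1}^{t_1}\kappa t^{\kappa-1}\le\Delta^2s\Big(\frac{2t_1}L\Big)^\kappa=O(1).$$
So (4) gives $s_{t_1}=\Omega(s(t_1/L)^\kappa)=\Omega(1)$. Applying (4) again from $t_1$ to $T$, we obtain
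$$s_T\ge c\,(T/t_1)^\lambda\ge c\,\big(s(T/L)^\kappa\big)^{\lambda/\kappa}\ge c\,\big(s(T/L)^\kappa\big)^{1/\Delta}.\qquad∎$$
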